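# On the codimension of degenerate optima: asymptotically Õ(m) comparisons per bit for analytic functions of fixed growth order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthier and Teytaud showed that, on sphere functions with useless variables, the cost of comparison-based optimisation is governed by the codimension $m$ of the set of optima. We prove an asymptotic form of this principle for every non-constant real analytic function $f$ on a cube. No convexity, nondegeneracy or useless variable is required. One deterministic algorithm, told nothing about $f$, gets within distance $\varepsilon$ of a global optimum after
$$C(q)\,m\log(2m)\log(1/\varepsilon)+O_f(1)$$
noise-free comparisons, where $q$ is a Łojasiewicz growth order of $f$. For fixed $q$, this is optimal up to a factor $O(\log 2m)$. The dependence on $q$ cannot be removed: already in dimension two, $\Omega(\sqrt q)$ comparisons per bit of precision may be necessary. The additive term depends on $f$ and on the dimension, and can be very large.

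## 1 Introduction

A large set of optima should be easier to hit than a single point. Berthier and Teytaud [3] quantified this for the function $\sum_{i\le m}(R(x-x^*))_i^2$ in dimension $d$. They obtained $\Theta(m\log(1/\varepsilon))$ comparisons when $R$ permutes the coordinates, $m$ is known and $\varepsilon$ is small enough. They conjectured that the first two restrictions can be lifted.

The applications that motivate [3] are far from this model. In a neural network, a weight may be useless only because another weight vanishes. The set of optima is then curved and singular, the fitness may grow away from it at different orders in different directions, and there may be local minima. Does the codimension still determine the rate? We show that it does for all analytic functions, up to a logarithm and a factor depending only on the growth order.

**Notations.** The domain is $D=[0,1]^d$ and logarithms are in base 2. An *analytic function* is the restriction to $D$ of a real analytic function on a neighbourhood of $D$, non-constant on $D$. Its minimum on $D$ is $f^*$ and its set of optima is $X^*$. We write $u=\dim X^*$ and $m=d-u\ge1$. An integer $q\ge2$ is a *growth order* of $f$ if, for some $c>0$,
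$$f(x)-f^*\ge c\operatorname{dist}(x,X^*)^q\qquad(x\in D).$$

**Facts on analytic functions.** We use three classical results.

- **(F1)** Every analytic function has a growth order (Łojasiewicz's inequality [4]).
- **(F2)** $X^*$ is a finite disjoint union of analytic manifolds, called strata, each contained in the relative interior of a face of $D$ (possibly $D$ itself). The frontier of a stratum is a union of strata of lower dimension [4].
- **(F3)** The number of balls of radius $\varepsilon$ needed to cover $X^*$ is $\Theta(\varepsilon^{-u})$ [21].

**Runtimes.** At each step, an algorithm chooses $x,y\in D$, is told whether $f(x)<f(y)$, and recommends a point. Only comparisons are counted. Let $n(\varepsilon)$ be the first step from which all recommendations are within $\varepsilon$ of $X^*$. The *cost per bit* is
$$\limsup_{\varepsilon\to0}\ n(\varepsilon)/\log(1/\varepsilon).$$
As in Theorem 3 of [3], the function is fixed and $\varepsilon$ tends to zero.

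## 2 Theoretical analysis: codimension, growth order and cost per bit

We review earlier work, then give lower bounds (Section 2.1) and the main result (Section 2.2).

Lower bounds of order $d\log(1/\varepsilon)$ follow from counting the possible answers [8, 19]. Linear or nearly linear convergence from comparisons is known under structural assumptions such as strong convexity, homogeneity and their generalisations [1, 2, 12], or smooth convexity [13]. Convex preference relations are studied in [17].

The dimension can essentially be replaced by a smaller number when $f(x)=g(Ax)$ with $A$ of low rank [7, 10, 20]. In particular, Golovin et al. [10] obtain a nearly linear dependence on that rank for smooth, strongly convex $g$. These models have useless directions throughout the domain.

At degenerate optima, even gradient descent is usually sublinear. Davis, Drusvyatskiy and Jiang [5] recover a nearly linear local rate under fourth-order growth and a constant-rank condition, using gradients and values. Deflation [9, 16] restores fast convergence to isolated singular zeros, using derivatives. The method of [16] may double the number of variables at each round, and its number of rounds is bounded in terms of the multiplicity. We know of no published comparison bound for general degenerate optima that is nearly linear in $m$, or even in $d$.

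### 2.1 Lower bounds

The first bound is the counting argument of [3, 8, 19].

**Theorem 1:** *Consider an analytic $f$ whose optima are interior to $D$, and a possibly randomised algorithm. For almost every sufficiently small $t\in\mathbb R^d$, the cost per bit on $f(\cdot-t)$ is almost surely at least $m$.*

**Proof:** By Fubini's theorem we may assume that the algorithm is deterministic. For small $t$, the set of optima is $X^*+t$. Fix a rational $\kappa<m$. There are at most $2^{\kappa P}$ possible recommendations at step $\lfloor\kappa P\rfloor$. By (F3), each is within $2^{-P}$ of $X^*+t$ for a set of $t$ of volume $O(2^{-mP})$. The volume of successful $t$ therefore tends to zero as $P\to\infty$. A cost below $\kappa$ requires success for all large $P$, so it occurs only on a null set. ∎

Counting does not give the whole answer: the cost per bit can exceed the dimension by any factor.

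**Theorem 2:** *Consider an even $q\ge2$ and a possibly randomised algorithm on $[0,1]^2$. There is a polynomial with a single optimum and growth order $q$ on which the cost per bit is almost surely at least $\lfloor\sqrt q/15\rfloor$.*

**Proof:** Assume $\kappa=\lfloor\sqrt q/15\rfloor\ge1$, and put $\ell=8\kappa+8$. Consider the valleys
$$f(x,y)=(y-b_0-b_1x)^2+(x-a)^qp(x).$$
Here $a,b_0,b_1\in[1/4,1/2]$, $\deg p\le\ell$ and $\|p-1\|\le1/4$, where $\|\cdot\|$ is the sum of the absolute values of the coefficients. Each has growth order $q$ and the single optimum $(a,b_0+b_1a)$.

Fix a deterministic algorithm, put $\varepsilon=2^{-P}$, and run $\kappa P$ steps. Call $(a,b,p)$ a *success* if the recommended abscissa is within $\varepsilon$ of $a$. We show that the volume of successes tends to zero. As in Theorem 1, this gives the conclusion for almost every $(a,b,p)$, also for randomised algorithms. Implicit constants may depend on $q$.

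**Step 1: the valley prevents very close comparisons.** For a comparison of $(x,y)$ with $(x',y')$, put $\Delta=|f(x,y)-f(x',y')|$. The signed difference is affine in $b_0$, with slope $-2(y-y'-b_1(x-x'))$.

Suppose $x\ne x'$, and let $\sigma>0$. Outside a set of $b_1$ of length $O(\sigma)$, the slope has modulus at least $\sigma|x-x'|$. Then $\Delta\ge\sigma^2|x-x'|$ outside a set of $b_0$ of length $O(\sigma)$. The decision tree has fewer than $\varepsilon^{-\kappa}$ comparison nodes. Taking $\sigma=\varepsilon^{\kappa+1/2}$ and discarding parameters of volume $o(1)$, we may assume that all comparisons satisfy
$$\Delta\ge\varepsilon^{2\kappa+1}|x-x'|.\tag{1}$$

**Step 2: invisible perturbations.** For fixed $(a,b)$, the polynomials $p$ producing a given sequence of answers form a convex cell. Discard the cells of volume below $\varepsilon^{\kappa+1}$. In the interior $C$ of each remaining cell, keep only the copy shrunk by $1-1/P$ about the centroid. The total volume lost is $o(1)$.

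With the centroid as origin, Minkowski's classical inclusion gives $-C\subset(\ell+1)C$. Hence a retained $p$ stays in $C$ when we add any element of $(C-C)/((\ell+2)P)$.

The bounded set $C\times C$ has volume at least $\varepsilon^{2\kappa+2}$. Slice it by translates of the $\ell$-dimensional space $\{(w,xw):\deg w<\ell\}$. Some slice has diameter $\Omega(\varepsilon^{(2\kappa+2)/\ell})$. So there is a polynomial $w$, depending only on $(a,b)$ and the cell, with
$$\deg w<\ell,\qquad \|w\|=\Omega(\varepsilon^{1/4}),\qquad w,\,xw\in C-C.$$

Put $W=(x-a)^qw$. For a retained $p$, every comparison made satisfies
$$|W(x)-W(x')|=O(P\Delta),\qquad |xW(x)-x'W(x')|=O(P\Delta),$$
since otherwise one of the permitted perturbations would change its answer. It follows that $|x-x'|\,|W(x)|=O(P\Delta)$.

Now let $\psi$ have supremum norm and Lipschitz constant $o(1/P)$ on $[0,1]$, and let $\chi$ have Lipschitz constant $o(\varepsilon^{2\kappa+1})$. By these estimates and (1), adding $\psi(x)W(x)+\chi(x)$ to $f$ changes each compared difference by at most $\Delta/2$. It therefore changes no answer.

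**Step 3: moving the optimum invisibly.** Put $t=\varepsilon^{1/(4\ell+4)}$. Choose $r\in[t,4^\ell t]$ such that $w$ has no complex root with $r\le|z-a|<4r$. Write $w=w_0w_1$, where $w_0$ is monic and collects the roots in $|z-a|<r$. Then $\|w_1\|=O(1)$. For $|z-a|\le2r$, each root $\zeta$ of $w_1$ satisfies $|z-\zeta|=\Omega(t(1+|\zeta|))$. Hence $|w_1(z)|=\Omega(\varepsilon^{1/4}t^\ell)$ on this disc.

Fix an integer $i\ge0$, independent of $P$, and put
$$a'=a+3i\varepsilon,\qquad E(z)=(z-a)^q-(z-a')^q.$$
On the same disc, $E=O(\varepsilon t^{q-1})$. Let $T$ be the Taylor polynomial of degree $q-1$ of $Ep/w_1$ at $a'$. By Cauchy's estimate, its coefficient of order $k$ is $O(\varepsilon^{3/4}t^{q-1-\ell-k})$, which is $o(1)$. Define
$$\tilde p=p+\frac{Ep-w_1T}{(x-a')^q}.$$
This is a polynomial of degree at most $\ell$. The map $p\mapsto\tilde p$ is linear and within $o(1)$ of the identity. Replacing $(a,p)$ by $(a',\tilde p)$ adds to $f$ the function
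$$(x-a')^q\tilde p-(x-a)^qp=-w_1T.\tag{2}$$

For $|x-a|\ge2r$, put $\psi=-T/((x-a)^qw_0)$, and interpolate linearly in between. The coefficient bounds give $|\psi|=O(\varepsilon^{3/4}t^{-2\ell-1})$ and a Lipschitz constant $O(\varepsilon^{3/4}t^{-2\ell-2})=O(\varepsilon^{1/4})$.

The remainder $\chi=-w_1T-\psi W$ vanishes for $|x-a|\ge2r$. The left side of (2) shows that its derivative is $O(t^{q-1})$ elsewhere. This is $o(\varepsilon^{2\kappa+1})$, because
$$(2\kappa+1)(4\ell+4)\le204\kappa^2<q-1.$$
By Step 2, $(a',b,\tilde p)$ produces the same answers as $(a,b,p)$.

**Step 4: concluding.** In a fixed, slightly larger parameter region, let $Z_i$ be the set of $(a',b,\tilde p)$ whose recommended abscissa is within $\varepsilon$ of $a'-3i\varepsilon$. These sets are disjoint.

Step 3 maps the retained successes into $Z_i$. For fixed $(a,b)$, its Jacobian on each cell is $1+o(1)$, uniformly. Different cells have disjoint images, since their answers differ. Integrating over $(a,b)$, the volume of $Z_i$ is at least that of the successes, minus $o(1)$. This holds for arbitrarily many $i$, so the volume of successes tends to zero. ∎

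### 2.2 Upper bound

**Theorem 3:** *For every $d$ there is a deterministic comparison-based algorithm with the following property. For every analytic $f$ on $[0,1]^d$, with codimension $m$ and growth order $q$, and every $0<\varepsilon<1$,*
$$n(\varepsilon)\le C(q)\,m\log(2m)\log(1/\varepsilon)+O_f(1).$$
*Here $C(q)=2^{O(q^2)}$, with an absolute constant in the exponent. The algorithm is given neither $m$ nor $q$.*

**Remarks:** The optima may lie on the boundary, and $X^*$ may be singular or disconnected. The functions of [3] have $q=2$, so both of their conjectures follow, up to the factor $\log(2m)$.

There are three obstacles. Comparisons reveal neither values nor derivatives of $f$ (Steps 2 and 3). The degeneracy must be removed using a number of variables linear in $m$ (Steps 4 and 5). Finally, measuring a Hessian to full precision would cost about $m^2$ comparisons per bit (Step 6).

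Several ideas are borrowed. Bisection on slopes is used in [18], and contour moments in [6]. Step 5 is a form of deflation [9, 16], and uses an identity going back to Gordan and Noether [11]. Step 6 adapts Kiełbasiński's recursive refinement [14]. Step 8 combines the portfolio of [3] with enumeration in the style of Levin [15].

**Proof:** Steps 1–6 build a procedure from finitely many rational data depending on $f$. Steps 7 and 8 remove the need to know these data. Constants in error terms, and thresholds for "small enough", may depend on $f$ and on the integer $K$ introduced below. Multiplicative constants in comparison counts are absolute unless displayed.

**Step 1: keeping at most $m$ variables.** By (F2), a stratum of dimension $u$ is open in $X^*$. Locally, it is an analytic graph over $u$ coordinates, inside a face of $D$. Restrict $f$ to this face and freeze these $u$ coordinates at suitable rational values.

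The resulting slice has dimension at most $m$, and has an isolated optimum in its relative interior. Since the graph is Lipschitz, distance to that optimum is locally comparable to distance to $X^*$. If the slice is a point, that point is rational and the procedure just outputs it. Otherwise, until the end of Step 6, we write $m$ for the dimension of the slice and assume $f^*=0$.

Let $j$ be the order of vanishing of $f$ on the slice at the optimum. It is even, and $2\le j\le q$. Make a rational linear change of coordinates so that the leading homogeneous term is positive on the last basis vector. Write the coordinates as $(x,s)\in\mathbb R^{m-1}\times\mathbb R$ and the optimum as $(x^*,s^*)$. Locally,
$$f(x,s)\ge c\,|(x-x^*,s-s^*)|^q.\tag{3}$$
By Taylor expansion there are $\gamma,C_0,\rho>0$ such that, for complex $s$ with $C_0|x-x^*|\le|s-s^*|\le\rho$,
$$|\partial_sf-\gamma(s-s^*)^{j-1}|\le\tfrac\gamma2|s-s^*|^{j-1},\qquad \nabla_xf=O(|s-s^*|^{j-1}).\tag{4}$$

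Fix a small rational interval around $s^*$. If $|x-x^*|\le\delta$, comparing $f(x,s)$ with $f(x,s+\delta)$ gives the sign of $s-s^*$, unless $|s-s^*|=O(\delta)$. Bisection therefore finds $\sigma=s^*+O(\delta)$ in $\lceil\log(1/\delta)\rceil$ comparisons. We call this the *line search*. It remains to locate $x^*$, and there is nothing to locate if $m=1$.

**Step 2: an analytic map determined by the level sets.** Define
$$\omega=\frac{\nabla_xf}{\partial_sf},\qquad R_k(x)=\frac1{2\pi i}\oint_{|s-s^*|=\rho}s^k\,\omega(x,s)\,ds,\qquad R=(R_0,\dots,R_{j-2}).$$
The map $R$ is real analytic near $x^*$. By (4), $\omega(x^*,\cdot)$ has a removable singularity at $s^*$, so $R(x^*)=0$.

Call an analytic curve $x(\tau)$ *regular* if $x(0)=x^*$ and $x'(0)\ne0$.

*Claim: along every regular curve, $R$ vanishes to order at most $q-1$.*

Weierstrass preparation gives $\partial_sf=UW$, where $U$ does not vanish and $W$ is monic of degree $j-1$ in $s$. Weierstrass division gives $\nabla_xf/U=AW+N$, where $N$ has degree at most $j-2$ in $s$. All these functions are real analytic near the optimum.

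For $x$ near $x^*$, (4) lets us shrink the contour into their common domain. Since $\omega=A+N/W$, the expansion of $N/W$ at infinity is $\sum_{k\ge0}R_ks^{-k-1}$. Thus $N$ is the polynomial part of $W\sum_{k\le j-2}R_ks^{-k-1}$, and
$$\nabla_xf=A\,\partial_sf+O(|R(x)|).$$
Lift the curve by solving $s'=-\langle A(x,s),x'\rangle$ with $s(0)=s^*$. Then
$$\frac{d}{d\tau}f(x(\tau),s(\tau))=O(|R(x(\tau))|).$$
If $R(x(\tau))=O(\tau^q)$, then $f=O(\tau^{q+1})$ along the lift. This contradicts (3) and proves the claim.

**Step 3: reading this map by comparisons.** Say that an analytic scalar function $L$ is *readable at $z^*$ with cost $w$* if some procedure does the following. Given an integer $K\ge1$, a small enough $\delta$, and any $z$ with $|z-z^*|\le\delta$, it returns $L(z)+O(\delta^K)$, uniformly in $z$, using at most $wK^2\log(1/\delta)$ comparisons of $f$. The procedure is not given $z^*$.

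*Claim: $L_0(x,\lambda)=2\langle\lambda,R(x)\rangle-|\lambda|^2$ is readable at $(x^*,0)$ with cost $O(q)$.*

It suffices to obtain one quantity $\langle e,R_k(x)\rangle$, with $|e|\le1$, in $O(K^2)\log(1/\delta)$ comparisons. Find $\sigma$ by line search and put $\varphi(t)=\langle e,\omega(x,\sigma+t)\rangle$. By (4), $\varphi$ is holomorphic and uniformly bounded on an annulus $C_1\delta\le|t|\le\rho/2$.

Let $a_n$ be its Laurent coefficients, and put $h=\sqrt\delta$. Cauchy's estimates on the two boundary circles give
$$\varphi(t)=\sum_{|n|\le2K}a_nt^n+O(\delta^K)\qquad\text{for }t=h,2h,\dots,(4K+1)h.\tag{5}$$

At each of these points, put $s=\sigma+t$ and $\tau=\delta^{K+q+2}$. We have $\partial_sf(x,s)\ge\delta^q$. Hence, for $|r|\le1/\delta$,
$$\frac{f(x+\tau e,s)-f(x,s+\tau r)}{\tau\,\partial_sf(x,s)}=\varphi(t)-r+O(\delta^K).$$
Bisection on $r$ finds $\varphi(t)$ within $O(\delta^K)$, using at most $(K+2)\log(1/\delta)$ comparisons.

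The equations (5), in the unknowns $a_nh^n$, have an invertible matrix of Vandermonde type, independent of $\delta$. They give $a_n$ within $O(\delta^K)$ for $-2K\le n<0$. For fixed $n<-2K$, we already have $a_n=O(\delta^K)$. The claim follows from
$$\langle e,R_k(x)\rangle=\sum_{n=0}^k\binom kn\sigma^{k-n}a_{-n-1}.$$

**Step 4: a calculus of critical values.** Say that $L(x,y)$ *represents* $g(x)$ near $x^*$ if:

- $\nabla_yL=0$ and $\nabla_y^2L$ is invertible at some $(x^*,y^*)$;
- $g(x)=L(x,y(x))$, where $y(x)$ is the nearby solution of $\nabla_yL=0$.

We call $x$ the free variables and $y$ the auxiliary variables. The representation has *size $w$* if $L$ has at most $wm$ variables and is readable at $(x^*,y^*)$ with cost $w$. By Step 3, $L_0$ represents $|R|^2$ with size $O(q)$. There are three rules.

*(i) Sums.* Add the representations, keeping their auxiliary variables separate. The sizes add.

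*(ii) Elimination.* Suppose $g$ has a nondegenerate critical point with respect to some of its variables. Declaring these auxiliary represents the corresponding critical value, with the same size. Indeed, the Hessian of $g$ in these variables is the Schur complement of $\nabla_y^2L$ in the enlarged auxiliary Hessian.

*(iii) Differentiation.* The directional derivative $(x,b)\mapsto\partial_bg(x)$ has a representation of size $18w$ near any $(x^*,b^*)$. The same holds when $b$ is a fixed rational vector, or ranges over a coordinate subspace.

To prove (iii), take
$$\widetilde L=\langle\nabla_xL,b\rangle+\langle\nabla_yL,\eta\rangle,$$
with auxiliary variables $(y,\eta)$. Stationarity in $\eta$ gives $y=y(x)$, and stationarity in $y$ then determines $\eta$. The critical value is $\partial_bg(x)$. The auxiliary Hessian
$$\begin{pmatrix}*&\nabla_y^2L\\ \nabla_y^2L&0\end{pmatrix}$$
is invertible. To read $\widetilde L$, take a finite difference of $L$ in direction $(b,\eta)$ with step $\delta^{K+1}$. Two readings with parameters $3K$ and $2\delta$ give error $O(\delta^K)$. The cost is $18w$, and the number of variables at most doubles.

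**Step 5: removing the degeneracy in fewer than $q$ rounds.**

*Claim: there is an analytic function $L$ with a nondegenerate critical point $z^*$, having $x^*$ as a block of coordinates. It has at most $wm$ variables and is readable at $z^*$ with cost $w$, where $w=2^{O(q^2)}$.*

We first recall the Gordan–Noether property. Let $Q$ be a homogeneous polynomial of degree at least two, and let $\nabla^2Q$ attain its maximal rank at $v$. Then
$$Q=0\quad\text{on }V=\ker\nabla^2Q(v).\tag{6}$$
Indeed, by the constant rank theorem, $\nabla Q$ maps a neighbourhood of $v$ onto a manifold. Since Hessians are symmetric, its normal space at $\nabla Q(x)$ is $\ker\nabla^2Q(x)$. This kernel therefore equals $V$ all along the local fibre through $v$. It is also the tangent space of the fibre, which is thus open in $v+V$.

For $k\in V$, we obtain $\nabla Q(v+tk)=\nabla Q(v)$ for small $t$, and hence for all $t$. The leading coefficient in $t$ gives $\nabla Q(k)=0$. Euler's identity gives (6).

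Now start from $g=|R|^2$. We maintain the following property:

> $g\ge0$, $g$ vanishes at its base point, and its order along every regular curve is at most $2q-2$.

It holds initially by Step 2, and passes to restrictions to analytic submanifolds through the base point.

Suppose $g$ still has a free variable. Let $Q$ be its leading homogeneous term, of even degree $\nu\in[2,2q-2]$. Choose a rational $v$ at which $\nabla^2Q$ has maximal rank. This nonzero symmetric matrix has an invertible principal submatrix of the same rank. Let $I$ be its set of indices. For $\lambda\in\mathbb R^I$, put
$$\Gamma(x,\lambda)=g(x)+\partial_\lambda\partial_v^{\nu-2}g(x).$$
By (i) and (iii), the size increases by a factor at most $1+18^{\nu-1}$.

At the base point, with $\lambda=0$, the function $\Gamma$ is stationary in $(x_I,\lambda)$. Its Hessian in these variables has a zero $(\lambda,\lambda)$ block and invertible off-diagonal blocks $(\nu-2)!\,\nabla^2Q(v)_{II}$. Rule (ii) therefore applies.

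The critical value is the restriction of $g$ to
$$\Sigma=\{x:\ \partial_{x_i}\partial_v^{\nu-2}g(x)=0\text{ for all }i\in I\}.$$
Locally, $\Sigma$ is an analytic graph over the remaining coordinates. The rows indexed by $I$ span the row space of $\nabla^2Q(v)$, so the tangent space of $\Sigma$ is $\ker\nabla^2Q(v)$. By (6), either $\Sigma$ is a point or $g|_\Sigma$ has order greater than $\nu$.

Replace $g$ by $g|_\Sigma$ and repeat. The orders are even, increasing and at most $2q-2$. After at most $q-1$ rounds, all variables are auxiliary, which means that the base point is a nondegenerate critical point of the representation. Each round multiplies the size by at most $18^{2q}$. This proves the claim.

**Step 6: a Newton step at nearly linear cost.** Let $M\le wm$ be the number of variables of $L$, and put $H=\nabla^2L(z^*)$. Suppose we hold $z$ with $|z-z^*|\le\delta$.

For small $\eta\ge\delta$, a second difference of $L$ at $z$, with step $\eta$ along two unit vectors, gives the corresponding bilinear value of $H$ within $O(\eta)$. It needs four readings with parameters $K=3$ and $3\eta$. So a product $Hb$ can be measured within $O(\eta|b|)$ using
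$$36wM\log(1/\eta)\tag{7}$$
comparisons.

Put $r=\lceil\log M\rceil$ and $\eta_i=\delta^{2^{i-r}}$ for $0\le i\le r$. We construct solvers $S_i$ with
$$S_i(b)=H^{-1}b+O(\eta_i|b|).$$
First measure the whole of $H$ at the low precision $\eta_0$. Since $2^r\ge M$, this takes at most $36wM\log(1/\delta)$ comparisons. The solver $S_0$ applies the inverse of the measured matrix, and makes no further comparison.

To compute $S_{i+1}(b)$:

1. Compute $p=S_i(b)$.
2. Measure the residual $b'=b-Hp+O(\eta_{i+1}|b|)$.
3. Return $p+S_i(b')$.

Since $b'=O(\eta_i|b|)$ and $\eta_{i+1}=\eta_i^2$, the error is $O(\eta_{i+1}|b|)$. The depth $r$ does not depend on $\delta$, so neither do the implicit constants.

One call of $S_r$ makes $2^{r-i}$ products at precision $\eta_i$, for each $1\le i\le r$. By (7), each level costs $36wM\log(1/\delta)$ in total.

Central differences with step $\delta$ give
$$b=\nabla L(z)+O(\delta^2)=H(z-z^*)+O(\delta^2)$$
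in $18wM\log(1/\delta)$ comparisons. Hence $z-S_r(b)$ is within $O(\delta^2)$ of $z^*$, and so within $\delta^{3/2}$ for small $\delta$. The whole step costs at most $36wM(r+2)\log(1/\delta)$.

Start from a sufficiently small rational $\delta_0$ and a rational point within $\delta_0$ of $z^*$. Iterate, replacing $\delta$ by $\delta^{3/2}$. After each step, the line search gives a point of $D$ within $\sqrt\delta$ of the optimum. (For $m=1$, only the line searches are run.) The costs form a geometric progression.

We thus obtain a procedure that outputs points $y_1,y_2,\ldots\in D$, with $y_i$ within $2^{-i}$ of a fixed optimum. For some integer $B_0$, it outputs $y_i$ after at most
$$Bi+B_0\ \text{ comparisons},\qquad B=2^{O(q^2)}m\log(2m).\tag{8}$$

The procedure is specified by finitely many rational data: the slice, the coordinate change, the line-search interval, $j$, $q$, the triples $(\nu,v,I)$, the starting point and $\delta_0$. It therefore belongs to a countable list depending only on $d$. From now on, $m$ is again the codimension of $X^*$, and (8) remains valid.

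**Step 7: identifying the codimension.** For $k=1,2,\ldots$, sort the grid of mesh $2^{-k^3}$ in $D$. Let $G_k$ be its best fraction $2^{-k^2}$, rounded up. We call this process the *scan*.

*Claim: for large $k$, the Hausdorff distance between $G_k$ and $X^*$ is below $2^{-k}$.*

The grid points within $O(2^{-k^2/d})$ of one optimum already make up the required fraction. Thus $f-f^*=O(2^{-k^2/d})$ on $G_k$, and $G_k$ lies within $O(2^{-k^2/(dq)})$ of $X^*$.

Conversely, every optimum has a grid point within $O(2^{-k^3})$. All grid points at least as good as this one lie within $O(2^{-k^3/q})$ of $X^*$. By (F3) and $m\ge1$, they form a fraction $O(2^{-k^3/q})=o(2^{-k^2})$ of the grid. So this point belongs to $G_k$, which proves the claim.

By (F3), $G_k$ meets $\Theta(2^{ku})$ dyadic cubes of side $2^{-k}$. Dividing the logarithm of this count by $k$ and rounding gives $u$ for all large $k$. The scan therefore supplies an estimate $\hat m\ge1$ that is eventually equal to $m$.

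**Step 8: the portfolio, and concluding.** Give comparison number $n$ to process $l$ when $n$ is an odd multiple of $2^l$. Process 0 is the scan. The other processes idle until $G_1$ is available, and restart whenever $\hat m$ changes.

Process $l\ge1$ has the allowance $B_l=2^l\hat m\log(2\hat m)$. It goes through a list of all pairs (procedure, integer $B_0$), in which each pair appears infinitely often. Launching a pair uses one dummy comparison. The pair is abandoned as soon as:

- it requests an undefined operation, or queries or outputs a point outside $D$;
- it exceeds $B_li+B_0$ comparisons before outputting $y_i$;
- $|y_i-y_{i-1}|>2^{2-i}$; or
- on output, $\operatorname{dist}(y_i,G_k)>2^{-i}+2^{-k}$, where $G_k$ is the latest completed scan.

Each output is compared with the best output so far, which is the recommendation of the algorithm.

After finitely many steps, $\hat m=m$ permanently and the claim of Step 7 holds for every later scan. Take the least $l\ge1$ with $B_l\ge B$, so that $2^l=2^{O(q^2)}$. If process $l$ launches the pair of Step 6 after that time, it never abandons it. The process therefore settles on some pair, possibly a different one.

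By the second and third tests, this pair outputs an infinite sequence with a limit $y_\infty$, and $|y_i-y_\infty|\le2^{2-i}$. Since $k\to\infty$, the fourth test gives $y_\infty\in X^*$. Hence $f(y_i)-f^*=O(2^{-i})$.

The point $y_i$ has been compared with the recommendation after $2^{l+1}(B_l+1)i+O_f(1)$ steps overall. All later recommendations are at least as good, so they lie within $O(2^{-i/q})$ of $X^*$. Taking $i=q\log(1/\varepsilon)+O_f(1)$ gives
$$n(\varepsilon)\le q\,2^{l+1}(B_l+1)\log(1/\varepsilon)+O_f(1),$$
which is the stated bound. ∎

## 3 The algorithm & its invariances

Like every comparison-based method, the algorithm behaves identically on $f$ and on $\phi\circ f$ for strictly increasing $\phi$. Theorem 3 therefore covers these functions, including discontinuous ones.

The invariance under addition of useless variables introduced in [3] holds for the leading term of the bound, since $m$ and $q$ are unchanged. It does not hold for the sequence of queries. Likewise, conditioning, curvature of $X^*$ and local minima affect only the additive term.

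No direction needs to be useless. For example, let $c$ be the centre of $D$. The function $(|x-c|^2-1/9)^4$ depends on all $d$ variables in every linear coordinate system, and its Hessian vanishes at every optimum. It has $m=1$ and $q=4$, so its cost per bit is bounded independently of $d$.

## 4 Conclusion

For analytic functions of a fixed growth order, the optimal worst-case cost per bit lies between $m$ and $O(m\log 2m)$, whatever the dimension. One algorithm attains the upper bound for all codimensions and growth orders. Degeneracy has a price, by Theorem 2, but it does not raise the exponent of the codimension.

These are asymptotic results on the number of comparisons. Some function-dependent delay is unavoidable, because an analytic function can hide its optimum in an arbitrarily narrow well. Our scan and enumeration make that delay far too long for practical use, and we report no experiments.

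**Further work.** (a) We do not know whether the factor $\log(2m)$ is necessary at degenerate optima. It arises only in Step 6. (b) The dependence on $q$ lies between $\Omega(\sqrt q)$ and $2^{O(q^2)}$. (c) It would be useful to estimate the data of Step 5 directly, in place of enumerating them.
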